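# Simulating Strictly Truthful Mechanisms with Demand Queries: Few Agents or Rich Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Prices suffice to *verify* efficient allocations and Vickrey outcomes, but *finding* an allocation with demand queries can take exponentially longer than with unrestricted communication. We show that strict incentives remove this gap for any fixed number of agents. Call a rule strictly truthful if its outcome is each agent's unique best choice at prices that depend only on the other agents. Suppose such a rule, for $n$ agents on any finite product domain, can be computed or merely verified with $c$ bits. Then a randomized protocol computes it without error using at most $8(4nc)^n$ demand queries in expectation, which is $O(c^2)$ for two agents. The same holds without money, for every strategyproof rule on a product domain of strict preferences.

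For any number of agents, the bound improves to $14n^2c^2$ under a blocking condition. The condition holds for every strictly truthful combinatorial auction rule on the domain of all monotone valuations with bounded integer values. On that domain we also compute incentive-compatible payments. Our queries use personalized nonlinear prices, and our bounds count queries, not computation.

## 1 Introduction

An iterative auction quotes prices and records what the bidders want. A general communication protocol may ask a bidder anything at all about its valuation. A basic question in preference elicitation is how much is lost by allowing only the first kind of question.

For verification, the known answers favor prices. A protocol that verifies an efficient allocation must reveal supporting prices [Nisan and Segal, 2006]. Lahaie, Constantin and Parkes [2005] added incentives, proving that a protocol for the Vickrey-Clarke-Groves (VCG) outcome must reveal universal competitive equilibrium prices. They took this as a hint that demand queries are powerful in general. They also noted the obstacle: on some domains, two bidders can find an efficient allocation of $m$ goods with $O(m)$ bits, yet need exponentially many demand queries [Nisan and Segal, 2005].

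We prove a general positive result in which incentives do the work. It concerns rules that are truthful and break ties consistently, which we call *strictly truthful*. Such a rule need not maximize welfare, exactly or approximately. Let $f$ be a strictly truthful rule for $n$ agents on a finite product domain, and suppose some nondeterministic protocol verifies $f$ with $c$ bits. All protocols below are randomized and never err, and query counts are expectations on the worst input.

- **Arbitrary domains.** The rule can be computed with $8(4nc)^n$ demand queries (Theorem 1). This is polynomial in $c$ for every fixed $n$. It does not depend on the number of possible valuations or on their precision.
- **Many agents.** If every wrong outcome can be refuted by one comparison per agent, then $14n^2c^2$ queries suffice (Theorem 2). This covers every strictly truthful combinatorial auction (CA) rule on all monotone valuations with values in $\{0,\dots,K\}$. It also covers every restriction of such a rule to a smaller product domain, with $c$ measured on the smaller domain.
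- **Incentives.** On that full CA domain, $O(n^3c^2\log(K+1))$ queries also yield payments under which truthful responses form an *ex post* Nash equilibrium (Theorem 3).

Two examples mark the limits (Proposition 1). The simulation fails for truthful rules with arbitrary tie-breaking. On general domains it also fails for payments.

We cannot simply replay the given protocol, because a single one of its messages may take exponentially many demand queries to evaluate. Nor can we learn the valuations, whose number may be doubly exponential in $c$. Instead, the center places one real agent in a market whose other participants are imaginary and chosen at random. The real agent's choices in that market rule out many transcripts of the given protocol.

**Related Work.** Segal [2007] characterizes the social choice rules whose verification amounts to exhibiting supporting budget sets. Like the results above on prices, this concerns verification and does not bound the cost of search. Lahaie and Parkes [2004] and Lahaie *et al.* [2005] give elicitation algorithms that are polynomial in the representation size of the valuations. Our parameter is the communication needed by the rule, which can be exponentially smaller. Bó and Hakimov [2022] and Mackenzie and Zhou [2022] implement strategyproof rules through successive choices from menus, with a focus on incentives and implementability.

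The closest complexity results are those of Dobzinski [2016]. He characterizes the communication and value-query complexity of truthful CAs on rich domains, and shows that his menu reconstruction theorem fails for demand queries with item prices. Corollary 2 gives a variant of his upper bound for strictly truthful rules. Fadel and Segal [2009] and Dobzinski and Ron [2021] study the extra communication required by payments.

Repeatedly discarding a fraction of the certificates is the method of Aho *et al.* [1983] and Yannakakis [1991]. It is also the idea behind the halving algorithm of learning theory [Angluin, 1988; Littlestone, 1988]. In the communication versions, a player inspects its input and announces a certificate that discards many others. Our contribution is to force such progress from agents who only report their demand.

## 2 Preliminaries

There are $n$ agents and a finite, ordered set $\Gamma$ of outcomes. Agent $i$ has a private valuation $v_i:\Gamma\to\mathbb R$ from a known finite set $V_i$. A *rule* is a function $f:V\to\Gamma$, where $V=V_1\times\dots\times V_n$. When agent $i$ is understood, $f(x,z)$ is the outcome for $x\in V_i$ and $z\in V_{-i}$.

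We treat two settings together. *With money*, a price vector is any $p:\Gamma\to\mathbb R\cup\{\infty\}$ with at least one finite entry. *Without money*, its entries must lie in $\{0,\infty\}$, so it just describes a menu of available outcomes.

In a CA with $m$ goods, $\Gamma$ is the set of $(n+1)^m$ allocations, and $v_i(\gamma)$ depends only on the bundle $\gamma_i$. For an integer $K\ge1$, let $\mathcal V_K$ be the set of monotone valuations on bundles with values in $\{0,\dots,K\}$ and value $0$ on the empty bundle.

### 2.1 Strictly Truthful Rules

**Definition 1** *A rule $f$ is* strictly truthful *if for every $i$ and $z\in V_{-i}$ there is a price vector $p$ such that, for every $x\in V_i$, the outcome $f(x,z)$ is the unique maximizer of $x(\gamma)-p(\gamma)$.*

Without the word "unique," this is the taxation-principle form of truthfulness. With money, uniqueness can be arranged whenever agent $i$'s ties are resolved by an order on $\Gamma$ that does not depend on $v_i$. Since $V_i$ is finite, it is enough to add a tiny multiple of each outcome's rank to its price. Maximizing welfare over a fixed range with a fixed priority order is one example. The definition does not prevent an agent from affecting the *payments* of others.

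Without money, every strategyproof rule on strict preferences is strictly truthful: offer the menu $\{f(x,z):x\in V_i\}$. The same holds for strategyproof assignment rules with strict preferences over one's own assignment, provided they are *nonbossy*. This means that no agent can change the outcome without changing its own assignment.

### 2.2 Queries

**Demand query.** The query $\mathrm{DEMAND}(\beta,p)$ proposes an outcome $\beta$ with $p(\beta)<\infty$. Agent $i$ answers YES if $\beta$ maximizes $v_i-p$. Otherwise it returns the first maximizer.

In a CA this is an ordinary query with bundle prices. Each bundle gets the price of the cheapest outcome that assigns it to $i$, perturbed to implement the tie-breaking.[^1]

[^1]: Lahaie *et al.* [2005] let the agent return any improving bundle. On $\mathcal V_K$, $O(m+\log K)$ such queries recover the best bundle, by binary search over the at most $2^m(K+1)$ possible utility levels at the perturbed prices.

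Define the *gap* $\Delta_x(\delta,\beta)$ to be $x(\delta)-x(\beta)$ in the setting with money. Without money, let it be $1$ if $x(\delta)>x(\beta)$ and $0$ otherwise. A *level* for $(i,\delta,\beta)$ is a value of $\Delta_x(\delta,\beta)$ attained by some $x\in V_i$. The simulation uses only the following three facts.

**Lemma 1** *Let $f$ be strictly truthful and fix an agent $i$.*

*(a) For any $z\in V_{-i}$, one query to $i$ determines $f(v_i,z)$.*

*(b) If $f(x,z)=\delta$, $f(y,z)=\beta$ and $\delta\ne\beta$, then $\Delta_x(\delta,\beta)>\Delta_y(\delta,\beta)$.*

*(c) Given $\beta$ and a level $\theta(\delta)$ for each $\delta\neq\beta$, one query either confirms that $\Delta_{v_i}(\delta,\beta)\le\theta(\delta)$ for all $\delta\ne\beta$, or returns a $\delta$ for which this fails.*

**Proof.** For (a), quote the prices of Definition 1. At those prices $x$ strictly prefers $\delta$ to $\beta$ and $y$ strictly prefers $\beta$ to $\delta$, which gives (b). For (c), propose $\beta$ at price $0$. With money, set $p(\delta)=\theta(\delta)$. Without money, set $p(\delta)=0$ if $\theta(\delta)=0$, and $p(\delta)=\infty$ otherwise. □

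We call the query in (c) a *threshold query*.

A *demand protocol* interleaves demand queries with finite random choices, and halts with probability one on every profile. Its *cost* is the maximum over profiles of its expected number of queries. We always require its output to be correct. The center's computation is unrestricted, and prices need not be compact in any particular bidding language.

The *footprint* of a run on agent $i$ is the set $R_i\subseteq V_i$ of valuations consistent with $i$'s answers in that run. The same run has positive probability on every profile in $R_1\times\dots\times R_n$, so its output is correct on all of them.

### 2.3 Verification

A *box* is a nonempty product set $A=A_1\times\dots\times A_n\subseteq V$. If $f$ is constant on $A$, we call that constant the *label* of $A$.

**Definition 2** *For an integer $c\ge1$, a rule $f$ is* verifiable with $c$ bits *if $V$ is covered by at most $2^c$ boxes, on each of which $f$ is constant.*

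This is the usual nondeterministic model, with one box for the profiles that accept each message. The transcripts of a deterministic $c$-bit protocol form such a cover.

## 3 Elicitation on Arbitrary Domains

A *test for $\beta$* is a demand protocol that decides whether $f(v)=\beta$. We first reduce computing $f$ to testing, and then construct tests by induction on the number of agents.

### 3.1 Probes

Our protocols maintain a family $\mathcal C$ of boxes from the cover. For nonempty $\mathcal C$ and $Y\subseteq V_i$, let

$$\kappa_i(Y)=\frac{|\{A\in\mathcal C: A_i\cap Y=\emptyset\}|}{|\mathcal C|}.$$

This is the fraction of $\mathcal C$ that can be discarded on learning that $v_i\in Y$. It cannot decrease when $Y$ shrinks. Two disjoint boxes are disjoint in some coordinate, so every box $R$ satisfies

$$\sum_{i=1}^n\kappa_i(R_i)\ \ge\ \frac{|\{A\in\mathcal C:A\cap R=\emptyset\}|}{|\mathcal C|}.\tag{1}$$

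An *$r$-probe* of agent $i$ is a demand protocol of cost at most $r$ that queries only $i$ and has no output. Its *gain* on $x\in V_i$ is the expectation of $\kappa_i(R_i)$ when $v_i=x$, where $R_i$ is its footprint. To *apply* a probe is to run it and discard every $A\in\mathcal C$ with $A_i\cap R_i=\emptyset$. This never discards a box containing the true profile.

**Definition 3** *A set $Y\subseteq V_i$ is* $(r,\varepsilon)$-exposed *if a single $r$-probe has gain at least $\varepsilon$ on every $x\in Y$.*

Exposure is always relative to the current $\mathcal C$.

**Lemma 2** *If $Y$ is not $(r,\varepsilon)$-exposed, there is a distribution $\mu$ on $Y$ under which every $r$-probe has average gain at most $\varepsilon$.*

**Proof.** The empty set is exposed, so $Y$ is nonempty. A random mixture of two $r$-probes is an $r$-probe. The gain vectors of $r$-probes therefore form a nonempty convex subset of $\mathbb R^Y$. By assumption it is disjoint from the convex set $O=\{u:u_x\ge\varepsilon\text{ for all }x\in Y\}$.

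Hence there is a nonzero $\mu$ with $\mu\cdot w\le\mu\cdot u$ for all gain vectors $w$ and all $u\in O$. Since $O$ is unbounded above in every coordinate, $\mu\ge0$. Normalize $\mu$ and take $u=(\varepsilon,\dots,\varepsilon)$. □

**Lemma 3** *Let $0<\varepsilon\le1$. Suppose a procedure starts with at most $2^c$ boxes and plays rounds only while some box remains. Suppose that, given the profile and the past, each round either halts or discards an expected fraction at least $\varepsilon$ of the boxes. Then the expected number of rounds is at most $3c/\varepsilon$.*

**Proof.** Let $Z_k$ be the number of boxes after $k$ rounds, or $0$ if the procedure has halted. Then $\mathbb E Z_k\le2^c(1-\varepsilon)^k$, so round $k+1$ is played with probability at most $\min\{1,2^c(1-\varepsilon)^k\}$. The sum over $k\ge0$ is at most $\lceil c\ln2/\varepsilon\rceil+1/\varepsilon\le3c/\varepsilon$. □

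### 3.2 From Testing to Search

Testing outcomes one by one is too slow. However, in a market with one real agent and $n-1$ imaginary ones, a single query tells us which outcome to test. That test then forces progress on the real problem.

**Lemma 4** *Let $f$ be strictly truthful and verifiable with $c$ bits. Suppose every outcome has a test of cost at most $t$ that, on every profile, asks each agent at most $s$ queries in expectation. Then $f$ has a demand protocol of cost at most $(c+1)t+6nc(s+1)$.*

**Proof.** Start with $\mathcal C$ equal to the whole cover, and repeat the following round.

- If some label $\beta$ is carried by at least half of $\mathcal C$, test $\beta$. On YES, output $\beta$. On NO, discard the boxes labeled $\beta$.
- Otherwise, choose an agent $i$ for which $V_i$ is $(s+1,\frac1{2n})$-exposed, and apply the corresponding probe.

We must show that such an agent exists in the second case. Suppose not, and let $\mu_i$ be the distribution on $V_i$ given by Lemma 2. Draw $g_i\sim\mu_i$ independently, put $\beta=f(g)$, and run the test for $\beta$ on $g$. It answers YES, so $f=\beta$ on the product $R$ of its footprints. More than half of $\mathcal C$ has a different label. By (1), $\sum_i\kappa_i(R_i)>1/2$ in every run.

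Now fix $i$ and consider this probe. Draw $g_j\sim\mu_j$ for $j\ne i$, and find $\beta=f(v_i,g_{-i})$ with one query. Then run the test for $\beta$, answering for each $j\neq i$ according to $g_j$.

The probe costs at most $s+1$. When $v_i\sim\mu_i$ it reproduces the experiment above, and its footprint is contained in $R_i$. Thus $\mathbb E\,\kappa_i(R_i)\le\frac1{2n}$. Summing over $i$ gives a contradiction.

A box containing $v$ always remains in $\mathcal C$. Each failed test at least halves $\mathcal C$, so there are at most $c+1$ rounds of the first kind. By Lemma 3, the expected total number of rounds is at most $6nc$. □

### 3.3 Testing an Outcome

Fix $\beta$, and let $\mathcal C$ start as the boxes of the cover labeled $\beta$. We seek prices with two properties. Any rejection of $\beta$ should let us discard many boxes, and unanimous acceptance should prove that $f(v)=\beta$.

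For $y\in V_n$, call the $(n-1)$-agent rule $f(\cdot,y)$ a *slice* of $f$. Suppose that every outcome of every slice has a test of cost at most $t$. In this subsection, "exposed" means $(t+n-1,\frac1n)$-exposed. For $\delta\ne\beta$ and a level $\theta$, put

$$Y_i(\delta,\theta)=\{x\in V_i:\Delta_x(\delta,\beta)\ge\theta\}.$$

When none of $V_1,\dots,V_{n-1}$ is exposed, define

$$\theta_i(\delta)=\text{the largest level }\theta\text{ such that }Y_i(\delta,\theta)\text{ is not exposed}\qquad(i<n),\tag{2}$$

$$\theta_n(\delta)=\text{the largest level }\theta\text{ such that }\kappa_n(Y_n(\delta,\theta))<1/n.\tag{3}$$

These levels exist because the smallest level gives $Y_i=V_i$, and $\kappa_n(V_n)=0$.

**Algorithm 1** test($\beta$)

While $\mathcal C\ne\emptyset$, play the following round.

1. If $V_i$ is exposed for some $i<n$, apply its probe and end the round.
2. Ask each agent $i$ the threshold query for $\beta$ and $\theta_i$. If all accept, return YES.
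3. Otherwise, take an agent $i$ that returned some $\delta$. Let $Y=\{x\in V_i:\Delta_x(\delta,\beta)>\theta_i(\delta)\}$.
4. If $i<n$, apply a probe that exposes $Y$. If $i=n$, discard the boxes with $A_n\cap Y=\emptyset$.

When $\mathcal C=\emptyset$, return NO.

**Lemma 5** *Let $n\ge2$, and let $f$ be strictly truthful and verifiable with $c$ bits. If all outcomes of all slices have tests of cost at most $t$, then Algorithm 1 is a test for $\beta$ of cost at most $3nc(t+2n-1)$.*

**Proof.** The set $Y$ in step 3 contains $v_i$, and equals $Y_i(\delta,\theta)$ for the next level $\theta$ above $\theta_i(\delta)$. By maximality in (2) and (3), it is exposed if $i<n$, and satisfies $\kappa_n(Y)\ge1/n$ if $i=n$. So every round halts or discards an expected fraction at least $1/n$ of $\mathcal C$. A round uses at most $n+(t+n-1)$ queries in expectation, and Lemma 3 gives the cost.

Boxes containing $v$ are never discarded, so an answer of NO is correct. To justify YES, suppose for contradiction that some profile $g$ satisfies

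$$\Delta_{g_i}(\delta,\beta)\le\theta_i(\delta)\quad\text{for all }i\text{ and all }\delta\ne\beta,\tag{4}$$

while $\delta_0=f(g)\ne\beta$. We construct a random box $R$ on which $f$ never equals $\beta$, and show that it contradicts (1).

*Replacing the agents.* For $i<n$ and $\delta\ne\beta$, let $\mu_i^\delta$ be the distribution that Lemma 2 provides on $Y_i(\delta,\theta_i(\delta))$. For $k=1,\dots,n-1$ in turn, draw

$$h_k\sim\mu_k^{\delta_{k-1}},\qquad\text{and set}\qquad \delta_k=f(h_1,\dots,h_k,g_{k+1},\dots,g_n).$$

We check inductively that $\delta_k\ne\beta$, so that the process is well defined. By the support of $\mu_k^{\delta_{k-1}}$ and (4),

$$\Delta_{h_k}(\delta_{k-1},\beta)\ \ge\ \theta_k(\delta_{k-1})\ \ge\ \Delta_{g_k}(\delta_{k-1},\beta).$$

By Lemma 1(b), replacing $g_k$ with $h_k$ cannot change the outcome from $\delta_{k-1}$ to $\beta$.

*The box.* Write $\delta=\delta_{n-1}$. Run the test for $\delta$ in the slice $f(\cdot,g_n)$ on the profile $(h_1,\dots,h_{n-1})$. It answers YES. Let $R_1,\dots,R_{n-1}$ be its footprints, and set $R_n=Y_n(\delta,\theta_n(\delta))$.

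Take any $z\in R_1\times\dots\times R_{n-1}$ and $y\in R_n$. We have $f(z,g_n)=\delta$, and (4) gives $\Delta_y(\delta,\beta)\ge\Delta_{g_n}(\delta,\beta)$. Lemma 1(b) then gives $f(z,y)\ne\beta$. Thus $R$ is disjoint from every box in $\mathcal C$, and by (1),

$$\sum_{i=1}^n\kappa_i(R_i)\ge1\quad\text{in every run.}\tag{5}$$

*Each agent's contribution.* Fix $i<n$ and condition on $h_1,\dots,h_{i-1}$. This fixes $\delta_{i-1}$. Consider the probe that continues the experiment with the real agent in place of $h_i$, and plays all other agents itself.

For $k=i,\dots,n-1$, the probe obtains $\delta_k$ with one query, by Lemma 1(a). It stops if $\delta_k=\beta$, and otherwise draws $h_{k+1}$ when $k<n-1$. Finally it runs the slice test. On every valuation in $V_i$, its expected number of queries is at most $n-1+t$.

When $v_i\sim\mu_i^{\delta_{i-1}}$, this probe reproduces the conditioned experiment, and its footprint is contained in $R_i$. By the choice of $\mu_i^{\delta_{i-1}}$,

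$$\mathbb E\,[\kappa_i(R_i)\mid h_1,\dots,h_{i-1}]\le1/n.$$

For the last agent, (3) gives $\kappa_n(R_n)<1/n$ in every run. Hence $\mathbb E\sum_i\kappa_i(R_i)<1$, contradicting (5). □

**Theorem 1** *Let $f$ be a strictly truthful rule for $n$ agents on a finite product domain, with or without money. If $f$ is verifiable with $c$ bits, then it has a zero-error demand protocol with at most $8(4nc)^n$ expected queries on every profile.*

**Proof.** Slices inherit strict truthfulness and verifiability with $c$ bits. With one agent, Lemma 1(a) gives tests of cost $t_1=1$. By Lemma 5, rules with $k$ agents have tests of cost at most $t_k=3kc(t_{k-1}+2k-1)$.

Put $a_k=t_k+2k+1$. Then $a_1=4$ and

$$a_k=3kc\,a_{k-1}+2k+1\le4kc\,a_{k-1},$$

so $a_n\le4^n\,n!\,c^{n-1}$. Lemma 4 with $s=t=t_n$ gives cost at most $8nc\,a_n$. Since $n\cdot n!\le n^n$, this is at most $8(4nc)^n$. □

In particular, any two-agent strategyproof rule on a product domain of strict preferences that has a $c$-bit protocol can be run by asking for $O(c^2)$ choices from menus, in expectation.

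## 4 Many Agents and Combinatorial Auctions

The exponent $n$ arose because we tested a slice in order to certify that $f\ne\beta$ on a box. For many rules, a few comparisons give this certificate directly.

**Definition 4** *A rule $f$* admits objections *if, whenever $f(g)\ne\beta$, there are outcomes $\delta_1,\dots,\delta_n$ such that $f(v)\neq\beta$ for every $v\in V$ with*

$$\Delta_{v_i}(\delta_i,\beta)\ge\Delta_{g_i}(\delta_i,\beta)\quad\text{for all }i.$$

Choosing $\delta_i=\beta$ places no condition on agent $i$. Single-valued rules defined by the absence of a blocking coalition (see Segal [2007]) admit objections: the members of the coalition name the blocking outcome. Welfare maximization with a fixed priority order also admits them, with every $\delta_i=f(g)$.

**Theorem 2** *Let $f$ be a strictly truthful rule on a finite product domain that admits objections and is verifiable with $c$ bits. Then it has a zero-error demand protocol with at most $14n^2c^2$ expected queries on every profile.*

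**Proof.** Modify Algorithm 1 by omitting step 1 and treating every agent like agent $n$. Thus $\theta_i(\delta)$ is the largest level $\theta$ with $\kappa_i(Y_i(\delta,\theta))<1/n$. Each rejection discards at least a $1/n$ fraction of $\mathcal C$. Since $2^c(1-1/n)^{nc}<1$, there are at most $nc$ rounds, each with one query per agent. An answer of NO is correct as before.

Suppose a profile $g$ accepts all thresholds and $f(g)\ne\beta$. Take an objection $\delta_1,\dots,\delta_n$. Put $R_i=Y_i(\delta_i,\theta_i(\delta_i))$, or $R_i=V_i$ if $\delta_i=\beta$. Then $f\ne\beta$ throughout $R$, while $\sum_i\kappa_i(R_i)<1$. This contradicts (1).

We therefore have tests with $s=nc$ and $t=n^2c$. Lemma 4 gives cost at most $(c+1)n^2c+6nc(nc+1)\le14n^2c^2$. □

### 4.1 Rich Domains

Write $y\sqsubseteq_\gamma x$ if $\Delta_y(\eta,\gamma)\le\Delta_x(\eta,\gamma)$ for all outcomes $\eta$. Applying Lemma 1(b) to one agent at a time shows that, for strictly truthful $f$,

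$$f(v)=\gamma\ \text{ and }\ y_i\sqsubseteq_\gamma v_i\text{ for all }i\quad\Longrightarrow\quad f(y)=\gamma.\tag{6}$$

The next lemma uses a standard device, promoting two outcomes at once [Muller and Satterthwaite, 1977; Lavi *et al.*, 2003].

**Lemma 6** *A strictly truthful rule admits objections in each of these cases: (a) CAs with money and $V_i=\mathcal V_K$ for all $i$; (b) assignment problems without money in which every strict ranking of an agent's own assignments is possible.*

**Proof.** Let $f(g)=\delta\ne\beta$, and let $v$ satisfy $\Delta_{v_i}(\delta,\beta)\ge\Delta_{g_i}(\delta,\beta)$ for all $i$. It suffices to find $y_i\in V_i$ with $y_i\sqsubseteq_\delta g_i$ and $y_i\sqsubseteq_\beta v_i$. Then (6) gives $f(y)=\delta$, whereas $f(v)=\beta$ would give $f(y)=\beta$.

For (a), define

$$y_i(S)=\min\{v_i(S)-v_i(\beta_i),\ g_i(S)-g_i(\beta_i)\}+\max\{v_i(\beta_i),g_i(\beta_i)\}.$$

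This function is integral, monotone and zero on $\emptyset$. It is bounded above by whichever of $v_i,g_i$ is larger at $\beta_i$, so it lies in $\mathcal V_K$.

For every $\eta$, the gap $\Delta_{y_i}(\eta,\beta)$ is the minimum of $\Delta_{v_i}(\eta,\beta)$ and $\Delta_{g_i}(\eta,\beta)$. Hence $y_i\sqsubseteq_\beta v_i$ and $\Delta_{y_i}(\delta,\beta)=\Delta_{g_i}(\delta,\beta)$. It follows that

$$\Delta_{y_i}(\eta,\delta)=\Delta_{y_i}(\eta,\beta)-\Delta_{y_i}(\delta,\beta)\le\Delta_{g_i}(\eta,\delta).$$

For (b), let $y_i$ rank $\beta_i$ and $\delta_i$ above everything else, in the same order as $g_i$. Then $y_i\sqsubseteq_\delta g_i$. The only assignment that $y_i$ can prefer to $\beta_i$ is $\delta_i$. If it does, then so does $g_i$, and hence so does $v_i$. Thus $y_i\sqsubseteq_\beta v_i$. □

Strict truthfulness and objections are both preserved when the sets $V_i$ shrink. This gives the following.

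**Corollary 1** *Let $f$ be the restriction to any product subdomain of a strictly truthful rule on one of the domains of Lemma 6. If $f$ is verifiable with $c$ bits on the subdomain, it has a demand protocol of cost at most $14n^2c^2$.*

The rule on the full domain may require exponential communication. Only its existence is used.

On the full CA domain, $c$ can itself be bounded by counting menus. Write $f_i$ for agent $i$'s bundle. Each $z\in V_{-i}$ induces a *choice function* $x\mapsto f_i(x,z)$.

**Corollary 2** *Let $f$ be strictly truthful on $\mathcal V_K^n$, and suppose each agent has at most $2^\tau$ distinct choice functions. Then $f$ is verifiable with $c=\lceil n\tau+m\log_2(n+1)\rceil$ bits, and so has a demand protocol of cost polynomial in $n$, $m$ and $\tau$.*

**Proof.** Fix $\beta$, $i$ and $z$ such that $D=\{x:f(x,z)=\beta\}$ is nonempty. By Lemma 1(b), two distinct outcomes of $f(\cdot,z)$ cannot give $i$ the same bundle. So $D$ is determined by $\beta$ and the choice function. Define

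$$\hat x(S)=\max_{x\in D}\,[x(S)-x(\beta_i)]+\min_{x\in D}x(\beta_i).$$

Then $\hat x\in\mathcal V_K$, and $\Delta_{\hat x}(\eta,\beta)=\max_{x\in D}\Delta_x(\eta,\beta)$ for every $\eta$. Thus $x\sqsubseteq_\beta\hat x$ for all $x\in D$. Lemma 1(b) rules out $f(\hat x,z)=\eta$ for each $\eta\ne\beta$, so $\hat x\in D$.

Given $v$ with $f(v)=\beta$, replace $v_1,\dots,v_n$ in turn by such valuations $\hat x_i$, each time taking $z$ to be the current profile of the others. The outcome remains $\beta$. By (6), the box $\prod_i\{x:x\sqsubseteq_\beta\hat x_i\}$ has label $\beta$, and it contains $v$. At most $|\Gamma|2^{n\tau}$ boxes arise in this way. Now apply Corollary 1. □

When ties between bundles follow a fixed order, a menu determines the choice function, so $\tau$ can be taken to be the *taxation complexity* of Dobzinski [2016]. His upper bound for general truthful mechanisms needs two further terms, for computing menu prices and for breaking ties. For computing a strictly truthful allocation rule on $\mathcal V_K^n$, neither term is needed, and demand queries suffice.

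### 4.2 Handling Incentives

So far we have assumed that agents answer honestly. On the full CA domain, the center can also compute payments that make honesty an equilibrium.

**Theorem 3** *Let $f$ be a strictly truthful CA rule on $\mathcal V_K^n$ that is verifiable with $c$ bits. There is a zero-error demand protocol of cost $O(n^3c^2\log(K+1))$ that computes $f$ together with nonnegative, individually rational payments, and in which truthful answers form an ex post Nash equilibrium.*

**Proof.** *The payments.* Fix $i$ and $v_{-i}$. Take the prices $p$ of Definition 1, shifted to have minimum $0$, and let $\gamma^0$ have price $0$. Put

$$P(S)=\min\{p(\gamma):\gamma_i\supseteq S\}.$$

If $f(x,v_{-i})=\gamma$, monotonicity of $x$ gives $P(\gamma_i)=p(\gamma)$. We charge $\lceil P(S)\rceil$ for the allocated bundle $S$.

If valuation $x$ receives $S$ and another report receives $S'$, then $x(S)-P(S)\ge x(S')-P(S')$. Comparison with $\gamma^0$ also gives $x(S)-P(S)\ge0$. Because $x$ is integral, taking floors yields the same inequalities with $\lceil P\rceil$ in place of $P$. The direct mechanism is therefore truthful and individually rational, and its payments lie in $\{0,\dots,K\}$.

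*Computing them.* We have $P(\emptyset)=0$. For $S\ne\emptyset$ and $b\in\{0,\dots,K\}$, consider the valuation worth $b$ on supersets of $S$ and $0$ elsewhere. It wins a superset of $S$ if $b>P(S)$, and does not if $b<P(S)$. If $b=P(S)$, the cheapest outcome giving it a superset of $S$ has utility $0$, which is maximal. By uniqueness that outcome is chosen.

So $\lceil P(S)\rceil$ is the least winning $b$. The center finds it by binary search, running the protocol of Corollary 1 and answering for agent $i$ itself. Over all agents, at most $1+n\lceil\log_2(K+1)\rceil$ runs are needed.

*Equilibrium.* The center tracks the valuations consistent with each agent's answers across all runs. It replaces any answer that would empty this set by the answer of the first remaining valuation.

Suppose agent $i$ deviates while the others are truthful. Since $V_i$ is finite, some $x\in V_i$ is consistent with all of $i$'s recorded answers. The execution is then an honest execution on $(x,v_{-i})$ with the same random choices. For each of the finitely many $x$, honest execution halts with probability one, so the deviating execution does too. Its allocation and payments are those of the direct mechanism at $(x,v_{-i})$, and the deviation gains nothing. □

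### 4.3 Limits of the Simulation

We close by showing that Theorem 1 needs strictness, and that it does not extend to payments on arbitrary domains. The second example follows Dobzinski and Ron [2021] in making a payment depend on a long range of allocations. Here the valuations have short descriptions, so the difficulty comes entirely from the form of the queries.

**Proposition 1** *Let $M\ge2$. The following hold for zero-error protocols, even if they may also ask for the value of any outcome.*

*(a) Some truthful one-agent rule is computable with one bit but requires $M-1$ queries.*

*(b) Some strictly truthful two-agent rule has valuations described by $O(\log M)$ bits, yet computing any truthful payment rule for it requires $(M-1)/2$ queries.*

**Proof.** Let $\Gamma=\{0,\dots,M\}$, and let $y^0$ be identically $1$. For $1\le j\le M-1$, let $y^j$ agree with $y^0$ except that $y^j(j)=0$. If $y^0$ accepts, returns or reports the value of an outcome $\gamma$, then every $y^j$ with $j\ne\gamma$ gives the same answer. So each answer of $y^0$ excludes at most one other valuation.

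For (a), let $f(y^0)=0$ and $f(y^j)=M$ for $j\ge1$. Every valuation is indifferent between these outcomes, so $f$ is truthful. On $y^0$, a protocol must exclude all $M-1$ alternatives.

For (b), let agent 2 have the valuations $y^0,\dots,y^{M-1}$. Put $h=1/(2M)$, and let agent 1 have the valuations $x_a(k)=ak$ for $a\in\{0,h,2h,\dots,M\}$. Define $f(x_a,y^j)=\lfloor a\rfloor$, except that the outcome is $j-1$ when $\lfloor a\rfloor=j\ge1$.

This rule is strictly truthful. For agent 1, the outcome is nondecreasing in $a$. If it jumps between $a-h$ and $a$, price that jump at $a-h/2$ per unit, and give unused outcomes infinite price. For agent 2, let $k=\lfloor a\rfloor$. Offer $k$ at price $0$ and, if $1\le k\le M-1$, offer $k-1$ at price $1/2$.

Let $q$ be any truthful payment rule for agent 1. Fix $y$, and suppose the outcome rises by $d\ge0$ between $a-h$ and $a$. The two incentive constraints give

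$$(a-h)d\le q(x_a,y)-q(x_{a-h},y)\le ad.$$

Write $T=1+\dots+M$ and $Q(y)=q(x_M,y)-q(x_0,y)$. Under $y^0$ there is a unit jump at each of $1,\dots,M$, so $Q(y^0)\le T$. Under $y^j$ with $j\ge1$, the jump at $j$ moves to $j+1$, so $Q(y^j)\ge T+1-Mh=T+1/2$.

Take any run on $(x_0,y^0)$ and any run on $(x_M,y^0)$. If together they use fewer than $M-1$ queries, some $y^j$ with $j\ge1$ is consistent with both. Then $Q(y^j)=Q(y^0)$, a contradiction. □

## 5 Conclusions and Future Work

For a fixed number of agents on any finite product domain, restricting a strictly truthful rule to randomized demand queries costs only a polynomial in its communication requirement. The same holds for any number of agents when the rule admits objections, as every strictly truthful CA rule on $\mathcal V_K^n$ does. The exponential gap of Nisan and Segal [2005] compares demand queries with a protocol that may return any efficient allocation. With two agents, no such gap can arise against randomized demand queries when the protocol computes a strictly truthful rule.

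Three questions remain open. We do not know whether the exponent $n$ in Theorem 1 is necessary for rules that do not admit objections. We do not know whether randomization can be removed, since Lemma 2 relies on mixing probes. Finally, our bounds ignore the center's computation, and it would be useful to identify rules for which the thresholds and probes can be found efficiently and quoted in a compact bidding language.

## References

[Aho *et al.*, 1983] A Aho, J Ullman, and M Yannakakis. On notions of information transfer in VLSI circuits. In *Proc. STOC*, 1983.

[Angluin, 1988] D Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[Bó and Hakimov, 2022] I Bó and R Hakimov. Pick-an-object mechanisms. arXiv:2012.01025, version of July 2022.

[Dobzinski, 2016] S Dobzinski. Computational efficiency requires simple taxation. In *Proc. FOCS*, 2016. arXiv:1604.01971.

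[Dobzinski and Ron, 2021] S Dobzinski and S Ron. The communication complexity of payment computation. In *Proc. STOC*, 2021. arXiv:2012.14623.

[Fadel and Segal, 2009] R Fadel and I Segal. The communication cost of selfishness. *Journal of Economic Theory*, 144, 2009.

[Lahaie and Parkes, 2004] S Lahaie and D C Parkes. Applying learning algorithms to preference elicitation. In *Proc. ACM EC*, pages 180–188, 2004.

[Lahaie *et al.*, 2005] S Lahaie, F Constantin, and D C Parkes. More on the power of demand queries in combinatorial auctions: Learning atomic languages and handling incentives. In *Proc. IJCAI*, 2005.

[Lavi *et al.*, 2003] R Lavi, A Mu'alem, and N Nisan. Towards a characterization of truthful combinatorial auctions. In *Proc. FOCS*, 2003.

[Littlestone, 1988] N Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

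[Mackenzie and Zhou, 2022] A Mackenzie and Y Zhou. Menu mechanisms. *Journal of Economic Theory*, 204, 2022.

[Muller and Satterthwaite, 1977] E Muller and M Satterthwaite. The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory*, 14:412–418, 1977.

[Nisan and Segal, 2005] N Nisan and I Segal. Exponential communication inefficiency of demand queries. In *Proc. TARK*, 2005.

[Nisan and Segal, 2006] N Nisan and I Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129:192–224, 2006.

[Segal, 2007] I Segal. The communication requirements of social choice rules and supporting budget sets. *Journal of Economic Theory*, 136:341–378, 2007.

[Yannakakis, 1991] M Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
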